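\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{Optimization Landscape of Deep CNNs at the Interpolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the loss landscape of deep convolutional neural networks (CNNs) that end in a convolutional layer, global average pooling and a linear output. For large random images we show that bad local minima disappear as soon as there are more parameters than samples. If the last convolutional layer has a fixed number of filters with $(1+\epsilon)N$ weights in total, then with high probability, for all labelings of the $N$ samples at once, every local minimum with bounded filters has zero training error. The constant $1$ is optimal. The lower layers may use ReLU and max pooling, provided their features do not collapse. With a constant factor more weights, the result extends to overlapping patches and to filters of size about $\sqrt N$. The last activation function has to solve a Hermite-type differential equation, as erf, sine and the Gaussian-smoothed ReLU do. This condition cannot be dropped: with the logistic sigmoid, softplus or GELU, the same networks have bad local minima for arbitrarily many filters.
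\end{abstract}

\section{Introduction}
Training a neural network is NP-hard in the worst case \citep{Blum}, and the loss can have exponentially many local minima \citep{Auer}. Yet CNNs are routinely trained to zero error, even when the images are noise and the labels are random \citep{Zhang17}. The usual explanation is that bad local minima disappear once the number of parameters exceeds the number $N$ of samples.

\citet{NH18} observed that weight sharing lets a CNN have very wide layers with few parameters. They consider a layer with at least $N$ neurons, followed by a fully connected layer and a pyramidal network. They prove that a critical point has zero loss if the features of the wide layer and the upper weight matrices have full rank there. Two questions remain. First, the excluded set has measure zero, but it can contain bad local minima \citep{Ding,Petzka}. Second, the argument needs a separate outgoing weight for each neuron of the wide layer, and they leave open what happens if these weights are shared too. This is the situation in networks with global average pooling, where the output sees one number per filter.

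Results that exclude bad valleys or basins for general activation functions need about $N$ units in a fully connected layer, and thus far more than $N$ parameters \citep{Venturi,Nguyen19,Li}. Results with $O(N)$ parameters cover differentiable minima under dropout-like noise \citep{Soudry}, most activation regions \citep{Karhadkar}, a neighborhood of a special initialization \citep{Zhang21}, or quadratic activations \citep{SJL}. Random matrix descriptions of the landscape \citep{Choro,Pennington} rest on independence assumptions that are not derived from the network. The closest work to ours is the jamming theory of \citet{Geiger} and \citet{Spigler}. They \emph{assume} that a fraction $C_0$ of the eigenvalues of the residual part of the Hessian is negative. They deduce that minima with positive loss cannot exist beyond $N/C_0$ parameters, which gives $2N$ for a symmetric spectrum.

\begin{table}[t]
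\centering
\caption{Conditions under which every local minimum with bounded filters has zero loss, for all labels. The last convolutional layer has $T$ filters of size $l$ and $P$ patches, and the lower layers have $W$ parameters. Throughout, $P\le e^{l/C}$.}
\label{tab}
\medskip
\small
\begin{tabular}{lllll}
\toprule
Result & Network and data & Weights $Tl$ & Shape & Patches $P$\\
\midrule
Theorem \ref{thm:main} & deep, disjoint patches & $\ge(1+\epsilon)N$ & $T,W$ fixed & $\ge l^C$\\
Theorem \ref{thm:linear}(a) & deep, overlapping patches & $\ge CN$ & $l^2\ge C(N+W+l)\log P$ & $\ge l^C$\\
Theorem \ref{thm:linear}(b) & one layer, Gaussian patches & $\ge(2+\epsilon)N$ & $l^2\ge CN$ & $\ge Cl$\\
\bottomrule
\end{tabular}
\end{table}

In this paper we prove the usual explanation, with the optimal constant, for a class of deep pooled CNNs on random images (Table \ref{tab}). The conclusion is exactly zero loss, and the labels may be chosen after seeing the images. The filters may lie anywhere in a ball of arbitrary fixed radius. In particular they may vanish or coincide, and the output weights are unrestricted.

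The proof has three parts. First, for our activation functions the first-order conditions remove the part of the residual Hessian that is proportional to the identity. \citet{Panigrahy} used a related idea, based on Earnshaw's theorem, for a population loss. Second, pooling over many patches makes the rest of this Hessian nearly Gaussian and nearly independent of the kernel of the Jacobian. It is then indefinite on this kernel, with a failure probability small enough to cover all parameters and residuals at once. Third, when filters collide, both matrices degenerate at arbitrary rates. We control this by resolution of singularities, in the way introduced to learning theory by \citet{Watanabe}. The longer proofs are in the appendix.

\section{Deep Convolutional Networks with Global Pooling}
The training images $x_1,\dots,x_N$ are independent and identically distributed, and $y\in\RR^N$ is the vector of labels. The lower layers have parameters $\theta\in\Theta\subset\RR^W$ and turn an image into $P$ patches $z^1,\dots,z^P\in\RR^l$. If there are no lower layers, then $W=0$ and these are patches of the image itself. We write $z_i^p$ for the patches of $x_i$. In all our data models the patches have a common distribution with nonsingular covariance, and $z$ denotes a generic patch.

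\begin{definition}[Pooled CNN]
A pooled CNN with filters $g_t(z)=\inner{w_t,z}+b_t$, $1\le t\le T$, and output weights $a_0,\dots,a_T$ has outputs and loss
\[
F_i=a_0+\sum_{t=1}^Ta_t\,\frac1P\sum_{p=1}^P\sigma\big(g_t(z_i^p)\big),\qquad \Phi=\frac12\norm{F-y}^2 .
\]
\end{definition}
The last convolutional layer has $TP$ neurons but only $Tl$ weights. It is read out by a $1\times1$ convolution followed by an average. The pooled feature matrix has only $T$ columns, so for $T<N$ its rows are never linearly independent.

\begin{definition}[Benign landscape]
A filter $g$ is \emph{$R$-bounded} if $\EE\,g(z)^2\le R^2$. The landscape is \emph{$R$-benign} if, for every $y\in\RR^N$, every local minimum of $\Phi$ with $\theta\in\Theta$ and $R$-bounded filters satisfies $\Phi=0$.
\end{definition}
We only use minimality with respect to the filters and the output weights. An invertible affine change of $z$, depending on $\theta$, merely reparameterizes the filters. So we assume throughout that $\EE z=0$ and $\EE zz^T=I$. Then $R$-bounded means $\norm w^2+b^2\le R^2$.

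\begin{assumption}[Activation function]\label{ass:act}
The function $\sigma$ is not affine, each of its derivatives of order at least one is bounded, and there are constants $\mu_0,\dots,\mu_3$ with
\begin{equation}\label{eq:ode}
\sigma''(\tau)=\mu_0+\mu_1\sigma(\tau)+(\mu_2+\mu_3\tau)\sigma'(\tau).
\end{equation}
\end{assumption}
Such a function is analytic. Examples are:
\begin{itemize}
\item the sigmoidal function $\sigma=\operatorname{erf}$, with $\sigma''=-2\tau\sigma'$;
\item the smoothed ReLU $\sigma(\tau)=\EE\max(0,\tau+Z)$, $Z\sim\mathcal N(0,1)$, with $\sigma''=\sigma-\tau\sigma'>0$;
\item the sine, with $\sigma''=-\sigma$, and $\sigma(\tau)=e^{-\tau^2/2}$, with $\sigma''=-\sigma-\tau\sigma'$.
\end{itemize}
Assumption \ref{ass:act} concerns only the last convolutional layer. It is in force everywhere except in Theorem \ref{thm:neg}.

For a scalar, vector or matrix valued function $\chi$ of a patch and for $r\in\RR^N$ we write
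\[
\overline{\chi}_i=\frac1P\sum_{p=1}^P\chi(z_i^p),\qquad [\chi]_r=\sum_{i=1}^Nr_i\overline\chi_i,\qquad Y(z)=zz^T-I .
\]
The operator, Frobenius and nuclear norms are $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_*$. Constants $C,c>0$ depend on $\sigma$ and on the quantities that are declared fixed, but never on $l,N,P$.

\section{Wide CNNs Have Indefinite Curvature}
Let $r=F-y$ be the residual. The Hessian of $\Phi$ in $(w_1,\dots,w_T)$ is the sum of a positive semidefinite matrix of rank at most $N$ and a block diagonal matrix with blocks $a_t[\sigma''(g_t)zz^T]_r$. We will see in Lemma \ref{lem:opt} that at a local minimum one can replace $zz^T$ by $Y$. In this section we study the resulting matrices for all $r$ and all filters simultaneously. Our main data model is the following.

\begin{assumption}[Disjoint patches]\label{ass:disjoint}
An image consists of $kP$ i.i.d.\ cells. A fixed lower network $h_\theta$ maps a cell $\xi$ to $q$ channels, and each patch collects the features of its own $k$ cells, so that $l=kq$. The set $\Theta$ is compact. The map $h_\theta(\xi)$ is bounded and Lipschitz in $\theta$, uniformly in $\xi$. For every $\theta\in\Theta$, the support of $h_\theta(\xi)$ has nonempty interior in $\RR^q$.
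\end{assumption}
The last condition says that the features do not collapse. It does not involve the training set. Some condition of this kind is needed, since a dead ReLU layer creates bad local minima.

Suppose the cells have a positive density on a cube. Then the condition holds whenever $h_\theta$ is a submersion near one interior point, for any combination of convolutional, fully connected and max-pooling layers. For a pyramidal lower network with continuous, strictly increasing activations, it holds whenever the weight matrices have full rank.

Fix $T$ and $R$. Let $\cF$ be the set of functions on $\RR^T$ of the form
\begin{equation}\label{eq:F}
x\mapsto\sum_{t=1}^T\beta_t\,\sigma^{(j)}(\inner{w_t,x}+b_t),\qquad j\in\{1,2\},\quad \beta\in\RR^T,\quad\norm{w_t}^2+b_t^2\le R^2 .
\end{equation}
A \emph{frame} is a matrix $V\in\RR^{l\times T}$ with orthonormal columns. Any $T$ filters depend on $z$ only through $V^Tz$ for some frame. When filters nearly coincide, the terms in \eqref{eq:F} can cancel to high order. The next lemma shows that the normalized functions still form a compact family with finitely many parameters.

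\begin{lemma}[Colliding filters]\label{lem:collide}
Under Assumption \ref{ass:disjoint} there are finitely many smooth functions $U:[-1,1]^d\times\RR^T\to\RR$ with the following properties.
\begin{enumerate}
\item Every element of $\cF$ is a scalar multiple of some $U(s,\cdot)$.
\item $|U(s,x)|+\norm{\nabla_{s,x}U(s,x)}\le C(1+\norm x)^C$.
\item $\EE\,U(s,V^Tz)^2\ge c$ for all $s$, all $\theta\in\Theta$, all $k$ and all frames $V$.
\end{enumerate}
\end{lemma}

Pooling reduces our problem to the following statement on Gaussian matrices. The exponent $m^2$ is essential, because the parameters and residuals form a set of dimension only $O(m)$.

\begin{lemma}\label{lem:gauss}
Fix $K,\epsilon>0$. There is $c>0$ such that the following holds for $m\ge1/c$ and $0\le n\le(1-\epsilon)m$. Let $Q$ be a centered Gaussian symmetric $m\times m$ matrix with
\begin{equation}\label{eq:Q}
\Var\inner{Q,B}\le K\norm B_F^2\ \text{ for all }B,\qquad \EE\norm Q_F^2\ge m^2/K .
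\end{equation}
Let $G$ be an independent standard Gaussian $n\times m$ matrix. With probability at least $1-e^{-cm^2}$, for all $G'$ and all symmetric $Q'$ with $\norm{G'-G}_F\le cm$ and $\norm{Q'-Q}_F\le cm$, the form $Q'$ is negative definite on a subspace of $\ker G'$ of dimension at least $cm$.
\end{lemma}

A \emph{configuration} consists of $\theta\in\Theta$, a frame $V$, a vector $\varphi\in\cF^T$ and a symmetric matrix $D\in\cF^{T\times T}$. We regard $\varphi$ and $D$ as functions of $z$ through $V^Tz$, and we require $\EE\varphi\varphi^T=I$ and $\EE\norm D_F^2=1$.

\begin{theorem}[Indefinite Curvature]\label{thm:curv}
Let Assumption \ref{ass:disjoint} hold and fix $T,R,\epsilon$. There is $C$ such that, if
\begin{equation}\label{eq:size}
Tl\ge(1+\epsilon)N,\qquad l\ge C,\qquad l^C\le P\le e^{l/C},
\end{equation}
then the following holds with probability at least $1-e^{-l^2/C}$. For every configuration and every nonzero $r\perp\ones$ there is $u\in\RR^{Tl}$ with
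\[
\big(\inner{u,\overline{\varphi\otimes z}_i}\big)_{i=1}^N\in\spn\{\ones,r\}\qquad\text{and}\qquad u^T[D\otimes Y]_r\,u<0 .
\]
In particular, $[\chi Y]_r$ has eigenvalues of both signs for every nonzero $\chi\in\cF$, every frame and every $\theta\in\Theta$.
\end{theorem}

If we look at one filter at a time, collisions play no role, and we can treat other data models.

\begin{assumption}[Overlapping patches]\label{ass:overlap}
There are fixed $\Delta,K$ with the following properties. The patches are indexed by a square grid. Families of patches whose index sets are at pairwise $\ell^\infty$-distance greater than $\Delta$ are independent. For $\theta\in\Theta$, both $\norm\theta$ and $\norm z$ are at most $l^K$, the patch $z$ is $l^K$-Lipschitz in $\theta$, and $\Var(z^TBz)\le K\norm B_F^2$ for all $B$.
\end{assumption}
This holds for one layer of $\Delta\times\Delta$ filters with any stride and no padding, applied to images with many channels and bounded i.i.d.\ entries. In a deep network with independent pixels uniform on $[0,1]$, the variance bound follows from the Poincar\'e inequality whenever the whitened patch is an $O(1)$-Lipschitz function of the image.

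\begin{theorem}[Curvature of a Single Filter]\label{thm:single}
Fix $R,\epsilon$. In each of the following cases there is $C$ such that, for $l\ge C$ and with probability at least $1-e^{-l/C}$, the matrix $[\sigma''(g)Y]_r$ has more than $\nu l$ negative eigenvalues. This holds simultaneously for all $\theta\in\Theta$, all nonzero $r\perp\ones$ and all $R$-bounded $g$ with $\sigma''(g)\not\equiv0$.
\begin{enumerate}
\item[(a)] Assumption \ref{ass:overlap} holds, $\sigma$ is the smoothed ReLU, $P\ge l^C$ and $l^2\ge C(N+W+l)\log P$. Here $\nu=1/C$.
\item[(b)] $W=0$, the patches are i.i.d.\ $\mathcal N(0,I)$, $Cl\le P\le e^{l/C}$ and $l^2\ge CN$. Here $\nu=1/(2+\epsilon)$.
\end{enumerate}
\end{theorem}
For these networks, this proves the spectral hypothesis of \citet{Geiger}, with $C_0$ arbitrarily close to $1/2$ in case (b).

\section{Optimization Landscape of Pooled CNNs}
We state the results for the squared loss. The proofs of Theorems \ref{thm:main} and \ref{thm:linear} apply to any twice continuously differentiable convex function of $F$. One takes $r$ to be its gradient and concludes that $r=0$.

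\begin{lemma}[Optimality conditions]\label{lem:opt}
At a local minimum, the residual $r=F-y$ satisfies $r\perp\ones$ and $[\sigma(g_t)]_r=0$ for all $t$. Moreover, for all $v_1,\dots,v_T\in\RR^l$,
\begin{equation}\label{eq:second}
\Big(\sum_ta_t\inner{v_t,\overline{\sigma'(g_t)z}_i}\Big)_{i=1}^N\in\spn\{\ones,r\}\quad\Longrightarrow\quad\sum_ta_t\,v_t^T[\sigma''(g_t)Y]_r\,v_t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The derivatives of $\Phi$ in $a_0,a_t,b_t,w_t$ are $[1]_r$, $[\sigma(g_t)]_r$, $a_t[\sigma'(g_t)]_r$ and $a_t[\sigma'(g_t)z]_r$, and they vanish. Hence $a_t[g_t\sigma'(g_t)]_r=0$, and \eqref{eq:ode} gives $a_t[\sigma''(g_t)]_r=0$.

The vector on the left of \eqref{eq:second} is the derivative of $F$ in the direction $(v_t)$. It is orthogonal to $r$, so it is a multiple of $\ones$, and we cancel it by moving $a_0$. The second derivative of $\Phi$ in the combined direction is $\sum_ta_tv_t^T[\sigma''(g_t)zz^T]_rv_t$, which must be nonnegative. Since $a_t[\sigma''(g_t)]_r=0$, we can replace $zz^T$ by $Y$.
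\end{proof}

Second derivatives do not suffice at exactly degenerate points, for example when two filters cancel each other. The next lemma removes these points.

\begin{lemma}\label{lem:degenerate}
Consider a local minimum with $r\ne0$ and $R$-bounded filters. Suppose that $[\sigma''(g)Y]_r$ has eigenvalues of both signs for every $(R+1)$-bounded $g$ with $\sigma''(g)\not\equiv0$.
\begin{enumerate}
\item There is a local minimum with the same $\theta$ and $r$ and with $(R+1)$-bounded filters, at which $a_t\neq0$ and $\sigma''(g_t)\not\equiv0$ for all $t$.
\item Suppose that, at this point, $[\chi Y]_r$ has eigenvalues of both signs for every nonzero $\chi\in\spn\{\sigma''(g_t)\}$. Then the functions $\sigma'(g_1),\dots,\sigma'(g_T)$ are linearly independent.
\end{enumerate}
\end{lemma}

We can now prove our main result.

\begin{theorem}[No Bad Local Minima above the Interpolation Threshold]\label{thm:main}
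Let Assumptions \ref{ass:act} and \ref{ass:disjoint} hold and fix $T,R,\epsilon$. There is $C$ such that, if
\[
Tl\ge(1+\epsilon)N,
\]
$l\ge C$ and $l^C\le P\le e^{l/C}$, then the landscape is $R$-benign with probability at least $1-e^{-l^2/C}$.
\end{theorem}
\begin{proof}
Work on the event of Theorem \ref{thm:curv} for the radius $R+1$, and suppose there is a local minimum with $R$-bounded filters and $r\ne0$. By Lemma \ref{lem:degenerate} we may assume that all $a_t$ and $\sigma''(g_t)$ are nonzero and that the $\sigma'(g_t)$ are linearly independent.

Choose a frame whose range contains all $w_t$. By Lemma \ref{lem:collide}, the $\sigma'(g_t)$ are also linearly independent as random variables. So there is an invertible matrix $M$ such that the functions $\varphi_s=\sum_tM_{ts}\sigma'(g_t)$ are orthonormal. Put
\[
D=M^T\operatorname{diag}\big(\sigma''(g_t)/a_t\big)M\not\equiv0 .
\]
Up to a positive factor in $D$, this is a configuration. Take $u=(u_1,\dots,u_T)$ from Theorem \ref{thm:curv} and set $v_t=a_t^{-1}\sum_sM_{ts}u_s$. Then
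\[
\sum_ta_t\sigma'(g_t)\inner{v_t,z}=\inner{u,\varphi\otimes z},\qquad\sum_ta_t\sigma''(g_t)\,v_t^TYv_t=u^T(D\otimes Y)u .
\]
So $(v_t)$ violates \eqref{eq:second}.
\end{proof}

The whole network has $Tl+O(1)$ parameters. If $Tl\le(1-\epsilon)N$ and $N$ is large, its output vectors form a null set in $\RR^N$, and zero loss is impossible for almost all labels. The threshold in Theorem \ref{thm:main} is therefore sharp. If we give up a constant factor, the number of filters may grow with $N$.

\begin{theorem}[Overlapping Patches and Smaller Images]\label{thm:linear}
With probability at least $1-e^{-l/C}$ the landscape is $R$-benign
\begin{enumerate}
\item[(a)] under the conditions of Theorem \ref{thm:single}(a), if $Tl\ge CN$;
\item[(b)] under the conditions of Theorem \ref{thm:single}(b), if $Tl\ge(2+\epsilon)N$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is the dimension count of \citet{Geiger}. Apply Theorem \ref{thm:single} with radius $R+1$. At a local minimum with $r\ne0$, Lemma \ref{lem:degenerate} lets us assume that all $a_t$ and $\sigma''(g_t)$ are nonzero. The blocks $[\sigma''(g_t)Y]_{a_tr}$ together have more than $\nu Tl\ge N$ negative eigenvalues. So the span of the corresponding eigenvectors contains a nonzero $(v_t)$ for which the vector on the left of \eqref{eq:second} is zero. This contradicts \eqref{eq:second}.
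\end{proof}

Global minima with bounded filters do exist.

\begin{corollary}[Finite Sample Expressivity]\label{cor:fit}
On the event of Theorem \ref{thm:main} or \ref{thm:linear}, and for each $\theta\in\Theta$, the network with $T$ $R$-bounded filters fits an open set of label vectors exactly, and with $2T$ such filters it fits all of them. Suppose in addition that $\sigma$ is odd, like erf and sine, and that for some $\theta$ the patches of an image have a joint density. Then almost surely $T$ such filters fit all label vectors.
\end{corollary}

One might expect \eqref{eq:ode} to be an artifact of the proof, since erf and tanh have nearly the same shape. It is not.

\begin{theorem}[Other Activation Functions]\label{thm:neg}
Let $\sigma$ be analytic and suppose that $1,\sigma,\sigma',\tau\sigma',\sigma'',\tau\sigma'',\tau^2\sigma''$ are linearly independent. This holds for the logistic sigmoid, tanh, softplus and GELU. Let Assumption \ref{ass:disjoint} hold with $W=0$ and $q=1$. If $Cl\le N\le l^2$ and $P\ge l^C$, then the following holds with probability at least $1-e^{-l/C}$. For every $T\geq2$ there are labels for which $\Phi$ has a non-global local minimum with $1$-bounded filters.
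\end{theorem}

The condition $l^2\ge CN$ in Theorem \ref{thm:linear}(b) is also necessary up to the constant, by the construction of \citet{Ding}. Let $N\ge(l+1)(l+2)/2$ and $\sigma''(b)\neq0$. Almost surely there is $r$ with $[1]_r=0$, $[z]_r=0$ and $[zz^T]_r=\sigma''(b)I$. Then $[\sigma(g)]_r\ge0$ near the constant filter $g=b$, with equality at that filter. As in Appendix \ref{app:neg}, this gives a bad local minimum for every $T\ge2$.

\section{Conclusion}
For pooled CNNs on large random images, bad local minima with bounded filters disappear at the smallest number of parameters that allows interpolation. This supports the view of \citet{NH18} that the spatial width of a CNN improves its landscape at no cost in parameters. The mechanism is different from theirs: it is the indefinite curvature produced by averaging over many patches.

Our results have clear limits. They concern scalar outputs, images whose distant parts are independent, and a special class of activations in the last layer. In Theorem \ref{thm:main} the number of filters and the lower network are fixed, and the exponent in $P\ge l^C$ is large and not explicit. We say nothing about minima with unbounded filters, valleys that run to infinity, or the convergence of gradient descent. It is open whether $(1+\epsilon)N$ weights also suffice in the settings of Theorem \ref{thm:linear}.

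\begin{thebibliography}{99}\small
\bibitem[Atiyah(1970)]{Atiyah} M. Atiyah. Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.}, 23, 1970.
\bibitem[Auer et~al.(1996)]{Auer} P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. \emph{NIPS}, 1996.
\bibitem[Blum and Rivest(1989)]{Blum} A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. \emph{NIPS}, 1989.
\bibitem[Chatterjee(2006)]{Chatterjee} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34, 2006.
\bibitem[Choromanska et~al.(2015)]{Choro} A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, Y. LeCun. The loss surfaces of multilayer networks. \emph{AISTATS}, 2015.
\bibitem[Ding et~al.(2019)]{Ding} T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
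\bibitem[Geiger et~al.(2018)]{Geiger} M. Geiger, S. Spigler, S. d'Ascoli, L. Sagun, M. Baity-Jesi, G. Biroli, M. Wyart. The jamming transition as a paradigm to understand the loss landscape of deep neural networks. arXiv:1809.09349.
\bibitem[Karhadkar et~al.(2023)]{Karhadkar} K. Karhadkar, M. Murray, H. Tseran, G. Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510.
\bibitem[Li et~al.(2018)]{Li} D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039.
\bibitem[Madden and Thrampoulidis(2024)]{Madden} L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. \emph{SIAM J. Math. Data Sci.}, 2024.
\bibitem[Meckes(2019)]{Meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Nguyen(2019)]{Nguyen19} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
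\bibitem[Nguyen and Hein(2018)]{NH18} Q. Nguyen, M. Hein. Optimization landscape and expressivity of deep CNNs. \emph{ICML}, 2018.
\bibitem[Panigrahy et~al.(2017)]{Panigrahy} R. Panigrahy, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458.
\bibitem[Pennington and Bahri(2017)]{Pennington} J. Pennington, Y. Bahri. Geometry of neural network loss surfaces via random matrix theory. \emph{ICML}, 2017.
\bibitem[Petzka and Sminchisescu(2018)]{Petzka} H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.
\bibitem[Soltanolkotabi et~al.(2017)]{SJL} M. Soltanolkotabi, A. Javanmard, J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. arXiv:1707.04926.
\bibitem[Sontag(2002)]{Sontag} E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12, 2002.
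\bibitem[Soudry and Carmon(2016)]{Soudry} D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361.
\bibitem[Spigler et~al.(2018)]{Spigler} S. Spigler, M. Geiger, S. d'Ascoli, L. Sagun, G. Biroli, M. Wyart. A jamming transition from under- to over-parametrization affects loss landscape and generalization. arXiv:1810.09665.
\bibitem[Venturi et~al.(2018)]{Venturi} L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.
\bibitem[Vershynin(2018)]{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Watanabe(2009)]{Watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem[Zaitsev(1987)]{Zaitsev} A. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields}, 74, 1987.
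\bibitem[Zhang et~al.(2017)]{Zhang17} C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\bibitem[Zhang et~al.(2021)]{Zhang21} J. Zhang, Y. Zhang, M. Hong, R. Sun, Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Tools}
We use standard net arguments and bounds on Gaussian matrices \citep{Vershynin}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean or median by $\tau$ with probability at most $2e^{-\tau^2/2}$. On $SO(m)$ with Haar measure and the Frobenius metric, the bound is $2e^{-cm\tau^2}$ \citep{Meckes}. The next result is Theorem 1.1 of \citet{Zaitsev}, put in coupling form by Strassen's theorem.

\begin{theorem}\label{thm:zaitsev}
Let $S$ be a sum of independent centered random vectors in $\RR^d$ of norm at most $\tau$, and let $\lambda>0$. Then $S$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that
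\[
\Pr(\norm{S-Z}>\lambda)\le C_0d^{5/2}\exp\big(-\lambda/(C_0d^{5/2}\tau)\big),
\]
where $C_0$ is an absolute constant.
\end{theorem}
We apply it with $d\le l^{C'}$ and $\tau\le l^{C'}P^{-1/4}$. If $P\ge l^C$ with $C$ large, it gives $\norm{S-Z}\le l^{-10}$ outside an event of probability $e^{-l^2}$.

We also need Hironaka's resolution theorem. The version below follows by compactness from the local statement in \citet{Atiyah}.

\begin{theorem}\label{thm:hironaka}
Let $H\ge0$ be real analytic on $\RR^d$ and not identically zero, and let $\Lambda$ be compact. There are finitely many analytic maps $\pi:[-1,1]^d\to\RR^d$ whose images cover $\Lambda\setminus H^{-1}(0)$ and for which $H(\pi(s))=s^{2\kappa}e(s)$, with a multi-index $\kappa$ and an analytic function $e>0$.
\end{theorem}

\section{Proof of Lemma \ref{lem:collide}}
Fix $j\in\{1,2\}$ and let $f(\lambda,x)$ be the function \eqref{eq:F}, where $\lambda=(\beta,w,b)$. By scaling we may restrict to $\norm\beta\le1$, so $\lambda$ lies in a compact set. Apply Theorem \ref{thm:hironaka} to $H(\lambda)=\int_{[0,1]^T}f(\lambda,x)^2dx$. Note that $H(\lambda)=0$ only if $f(\lambda,\cdot)\equiv0$.

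Since $H(\pi(s))=s^{2\kappa}e(s)$, the derivatives of $f(\pi(s),x)$ in $s_i$ of order less than $\kappa_i$ vanish on $\{s_i=0\}$. This holds for $x\in[0,1]^T$, and hence for all $x$ by analyticity. Taylor's formula with integral remainder, applied in each $s_i$, gives
\[
f(\pi(s),x)=s^\kappa U(s,x),
\]
where $U(s,x)$ is a weighted integral of $\partial_s^\kappa f(\pi(\cdot),x)$ over the points $(\tau_1s_1,\dots,\tau_ds_d)$, $\tau\in[0,1]^d$. This proves part 1. Part 2 follows because the derivatives of $\sigma$ are bounded. By continuity, $\int_{[0,1]^T} U(s,x)^2dx=e(s)>0$ for all $s$. So every $U(s,\cdot)$ is a nonzero analytic function.

Suppose that part 3 fails along a sequence of $(s,\theta,k,V)$, for one fixed $U$. Write $V^Tz=\sum_iV_i^Th_\theta(\xi_i)$ with blocks $V_i\in\RR^{q\times T}$, where $h_\theta$ is whitened. Order the blocks by decreasing norm and pad with zeros, so that $\norm{V_i}_F^2\le T/i$. Pass to a subsequence along which $s$, $\theta$ and every $V_i$ converge, to $s^*$, $\theta^*$ and $V_i^*$.

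Split the sum at a slowly growing index and apply Lindeberg's central limit theorem to the tail. This shows that $V^Tz$ converges in law to
\[
X=\sum_i(V_i^*)^Th_{\theta^*}(\xi_i)+Z,
\]
where $Z$ is an independent Gaussian vector and $X$ has covariance $I$. By Fatou's lemma, $U(s^*,\cdot)$ vanishes on the support of $X$.

The support of $Z$ and the ranges of finitely many $(V_i^*)^T$ span $\RR^T$. The support of $h_{\theta^*}(\xi)$ has nonempty interior, and surjective linear maps are open. Hence the support of $X$ has nonempty interior. This forces $U(s^*,\cdot)\equiv0$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:gauss}}
For an orthogonal projection $\Pi$, let $\Psi(\Pi,Q)=\frac12(\norm{\Pi Q\Pi}_*-\tr\Pi Q\Pi)$. This is the sum of the absolute values of the negative eigenvalues of $\Pi Q\Pi$. It satisfies
\begin{equation}\label{eq:lip}
|\Psi(\Pi,Q)-\Psi(\Pi',Q')|\le2\norm{\Pi-\Pi'}_F\norm Q_F+\sqrt m\,\norm{Q-Q'}_F .
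\end{equation}

\paragraph{Mean.} Let $\Pi$ project onto $\ker G$ and put $M=\Pi Q\Pi$. The kernel has the law of the span of $m-n\ge\epsilon m$ vectors picked at random from a Haar basis. Hence $\EE\norm M_F^2\ge\frac12\epsilon^2\EE\norm Q_F^2\ge cm^2$.

By \eqref{eq:Q} and a net on the sphere, $\EE\norm Q^4\le Cm^2$, so $\EE\tr M^4\le Cm^3$. H\"older's inequality
\[
\EE\norm M_F^2\le(\EE\norm M_*)^{2/3}(\EE\tr M^4)^{1/3}
\]
and $\EE\tr M=0$ give $\EE\Psi(\Pi,Q)\ge4c_1m^{3/2}$ for some $c_1>0$.

\paragraph{Concentration.} The matrix $Q$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt K$. By \eqref{eq:lip}, outside an event of probability $e^{-cm^2}$ we have $\EE_\Pi\Psi(\Pi,Q)\ge3c_1m^{3/2}$ and $\norm Q_F\le Cm$. Given such a $Q$, write $\Pi=O\Pi_0O^T$ with $O$ Haar distributed. Then $\Psi$ is $Cm$-Lipschitz in $O$. So $\Psi(\Pi,Q)\ge2c_1m^{3/2}$ outside a further event of probability $e^{-cm^2}$.

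\paragraph{Stability of the kernel.} Let $G=\sum_{j\le n}s_ju_jv_j^T$ be a singular value decomposition, and put $s=\epsilon\sqrt m/6$. With probability at least $1/2$, all $s_j\ge\sqrt m-\sqrt n-2\ge2s$. So the $1$-Lipschitz function $(\sum_j(2s-s_j)_+^2)^{1/2}$ of $G$ has median zero. For fixed $\delta>0$ it is at most $\delta m$ outside an event of probability $2e^{-\delta^2m^2/2}$. In that case at most $C\delta^2m$ singular values are below $s$.

Let $\norm{G'-G}_F\le\delta m$ and let $\Pi'$ project onto $\ker G'$. Then $\Pi'v_j=\Pi'(G-G')^Tu_j/s_j$. Since $G'$ has rank at most $n$,
\[
\norm{\Pi-\Pi'}_F^2\le2\sum_{j\le n}\norm{\Pi'v_j}^2\le C\delta^2m+2\norm{G-G'}_F^2/s^2\le C\delta^2m .
\]
Let also $\norm{Q'-Q}_F\le\delta m$. For small $\delta$, \eqref{eq:lip} gives $\Psi(\Pi',Q')\ge c_1m^{3/2}$. By Cauchy--Schwarz, $\Pi'Q'\Pi'$ has at least $\Psi(\Pi',Q')^2/\norm{Q'}_F^2\ge cm$ negative eigenvalues. \qed

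\section{Proof of Theorem \ref{thm:curv}}
Put $m=Tl$. We may assume $N\ge2$ and $\norm r=1$. The covariance of $h_\theta$ is uniformly positive definite on the compact set $\Theta$. So the whitened features are still bounded and Lipschitz in $\theta$.

\paragraph{Moments.} By Lemma \ref{lem:collide}, each entry of $\varphi$ and $D$ has the form $\gamma\,U(s,V^Tz)$ with $|\gamma|\le C$. The vector $z$ consists of independent, centered and bounded blocks. Hence $V^Tz$ is uniformly subgaussian, and each fixed moment of these entries is bounded by a constant. Since $\norm z\le C\sqrt l$, the entries are also bounded by $l^C$ and are $l^C$-Lipschitz in $(\gamma,s,\theta,V)$.

For symmetric $B$, the variable $\inner{B,Y}=z^TBz-\tr B$ is a sum of martingale differences indexed by the blocks. Burkholder's inequality, applied to this sum and to the linear form inside each difference, gives $\norm{\inner{B,Y}}_{L^4}\le C\norm B_F$. By duality, $\norm{\EE[\chi Y]}_F\le C\norm\chi_{L^2}$ for every scalar function $\chi$. We draw two consequences.

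First, let $\Sigma$ be the covariance of $\varphi\otimes z$. Its second moment is $I+\EE[\varphi\varphi^T\otimes Y]$, and $\norm{\EE[\varphi\otimes z]}^2\le T$ by Bessel's inequality. Therefore
\begin{equation}\label{eq:sigma}
\norm{\Sigma^{1/2}-I}_F\le\norm{\Sigma-I}_F\le C .
\end{equation}

Second, let $A=D\otimes Y$. For $B$ with $l\times l$ blocks $B_{st}$, Cauchy--Schwarz gives
\[
\EE\inner{A,B}^2\le\EE\Big[\norm D_F^2\sum_{s,t}\inner{B_{st},Y}^2\Big]\le C\norm B_F^2 .
\]
In particular $\norm{\EE A}_F\le C$. Moreover $\norm Y_F\ge|\norm z^2-1|$, and $\norm z^2-l$ has $L^4$ norm at most $C\sqrt l$. Hence $(\EE\norm A_F^2)^{1/2}\ge l-C\sqrt l$. So the centered Gaussian matrix with the covariance of $A$ satisfies \eqref{eq:Q}, with a constant $K$ that does not depend on the configuration.

\paragraph{One configuration and one residual.} Let $O\in\RR^{(N-2)\times N}$ have orthonormal rows that are orthogonal to $\ones$ and $r$. Let $J$ have rows $\overline{\varphi\otimes z}_i$, and put
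\[
G=\sqrt P\,OJ,\qquad Q=\sqrt P\,[A]_r .
\]
We need $u\in\ker G$ with $u^TQu<0$.

The pair $(G,Q)$ is a sum over $p$ of independent terms of norm at most $l^C/\sqrt P$. They are centered because $O\ones=0$ and $r\perp\ones$. The samples are i.i.d., so the rows of $G$ are uncorrelated and have covariance $\Sigma$, and $Q$ has the covariance of $A$. Finally, $G$ and $Q$ are uncorrelated because $Or=0$.

By Theorem \ref{thm:zaitsev}, outside an event of probability $e^{-l^2}$, the pair $(G,Q)$ is within distance $1$ of $(G_0\Sigma^{1/2},Q_0)$. Here $G_0$ is standard Gaussian, and $Q_0$ is Gaussian and independent of $G_0$. By \eqref{eq:sigma}, $\norm{G_0\Sigma^{1/2}-G_0}_F\le C\norm{G_0}$. For any fixed $\delta>0$, this is at most $\delta m$ outside an event of probability $e^{-cm^2}$.

Since $N\le m/(1+\epsilon)$, Lemma \ref{lem:gauss} applies to $(G_0,Q_0)$. So with probability at least $1-e^{-c_2l^2}$:
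\begin{equation}\label{eq:robust}
\text{for all $(G',Q')$ within distance $1$ of $(G,Q)$, there is $u\in\ker G'$ with $u^TQ'u<0$.}
\end{equation}

\paragraph{All configurations and residuals.} A configuration and a residual are described by $\theta$, $V$, $r$ and, for each entry of $\varphi$ and $D$, by $(\gamma,s)$ and one of finitely many functions $U$. These are at most $Cl$ bounded real parameters.

Take a net of mesh $P^{-C_1}$ consisting of admissible parameter values. It has at most $e^{C_2l\log P}$ points. When $r$ is replaced by a nearby $r'$, we rotate the rows of $O$ in the plane of $r$ and $r'$. For large $C_1$, every pair $(G,Q)$ is then within distance $1$ of the pair of a net point, for all values of the data.

The constants $C_1,C_2,c_2$ do not depend on the constant $C$ in \eqref{eq:size}. Since $\log P\le l/C$, a union bound gives \eqref{eq:robust} at all net points once $C$ is large. This proves the first claim.

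For the second claim, let $\varphi$ be an orthonormalization of $\sigma'(Rx_1),\dots,\sigma'(Rx_T)$, and let $D$ be a positive or a negative multiple of $\chi I$. \qed

\section{Proof of Theorem \ref{thm:single}}
We may assume $\norm r=1$.

\subsection*{Part (a)}
Fix $\theta,g,r$. Write $\psi_p=\sigma''(g(z^p))\in(0,1]$ and $Y_p=Y(z^p)$. The matrix $\sqrt P\,[\sigma''(g)Y]_r$ is a sum over positions $p$ of terms of norm at most $l^C/\sqrt P$. They are centered because $r\perp\ones$.

Fill the grid with squares of side $\lfloor P^{1/8}\rfloor$, separated by corridors of width $\Delta$. At most $CP^{7/8}$ positions are left over, and they split into $(\Delta+1)^2$ classes of independent terms. By Hoeffding's inequality and $P\ge l^C$, their total has Frobenius norm at most $1$ outside an event of probability $e^{-l^2}$.

The sums over the squares are independent and have norm at most $l^CP^{-1/4}$. By Theorem \ref{thm:zaitsev}, their total is within distance $1$ of a Gaussian matrix $Q$ with the same covariance, again outside an event of probability $e^{-l^2}$.

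We check \eqref{eq:Q} with $m=l$. Each position is correlated with at most $(2\Delta+1)^2$ positions, and $\EE\psi_p^2\inner{Y_p,B}^2\le K\norm B_F^2$. This gives the variance bound, and also $\norm{\EE\psi_pY_p}_F^2\le K$. Next,
\[
\inner{Y_p,Y_{p'}}=\inner{z^p,z^{p'}}^2-\norm{z^p}^2-\norm{z^{p'}}^2+l .
\]
Since $0<\psi_p\psi_{p'}\le1$, we get $\EE\psi_p\psi_{p'}\inner{Y_p,Y_{p'}}\ge-2l$. By Chebyshev's inequality, $|g(z)|\le2R$ and $\norm z^2\ge l/2$ hold together with probability at least $1/2$. So $\EE\psi_p^2\norm{Y_p}_F^2\ge cl^2$. Altogether $\EE\norm Q_F^2\ge cl^2-Cl$.

Now apply Lemma \ref{lem:gauss} with $n=0$. With probability at least $1-e^{-cl^2}$, every symmetric matrix within distance $1$ of $\sqrt P\,[\sigma''(g)Y]_r$ has at least $cl$ negative eigenvalues. A net of mesh $P^{-C_1}$ in $(\theta,w,b,r)$ has at most $e^{C_2(N+W+l)\log P}$ points, and a union bound finishes the proof.

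\subsection*{Part (b)}
\paragraph{Normalization.} Write $w=se$ with $\norm e=1$ and $s\geq 0$. Then
\[
\frac{\sigma''(s\tau+b)}{|\sigma''(b)|+s}=\alpha+\beta\int_0^\tau\sigma'''(s\tau'+b)\,d\tau',\qquad|\alpha|+\beta=1 .
\]
The Gaussian $L^2$ norm of this function is bounded below. Otherwise a limit point of $(\alpha,\beta,s,b)$ would have $\alpha=0$ and $\sigma''(b)=\sigma'''(b)=0$. Differentiating \eqref{eq:ode} twice shows that $\sigma''$ solves a homogeneous linear equation of order two, so $\sigma''$ would vanish identically.

Hence $\sigma''(g)$ is a positive multiple of $u(\inner{e,z})$, where $u$ has Gaussian $L^2$ norm one and has the above form with bounded $(\alpha,\beta,s,b)$. In particular, $|u(0)|$ and the Lipschitz constant of $u$ are bounded.

Let $n=l-1$, let $\xi_{ip}$ be the component of $z_i^p$ in $e^\perp\cong\RR^n$, and put
\[
\gamma_{ip}=r_i\,u(\inner{e,z_i^p})/\sqrt P,\qquad S=n^{-1/2}\sum_{i,p}\gamma_{ip}(\xi_{ip}\xi_{ip}^T-I).
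\]
Fix a small $\eta>0$. Choose a Lipschitz function $0\le f\le1$ that vanishes on $[0,\infty)$ and has integral at least $\frac12-\eta$ under the semicircle law. Then $\tr f(S)$ is a lower bound on the number of negative eigenvalues of $S$.

\paragraph{A good event.} Fix $\eta'>0$. With probability at least $1-e^{-cl}$ the following two statements hold. First, all $\norm{z_i^p}\le2\sqrt n$, because $NP\le l^2e^{l/C}$. Second, for all $i$ and $e$, the empirical law of $(\inner{e,z_i^p})_p$ is within $\eta'$ of $\mathcal N(0,1)$ in the Wasserstein distance $W_2$.

To see the second statement, note that this distance has expectation tending to zero as $P\to\infty$ and is $P^{-1/2}$-Lipschitz in the data. It is $3$-Lipschitz in $e$ when the $P\times l$ patch matrix has norm at most $3\sqrt P$. Since $P\ge Cl$, a union bound over $i$ and a net of constant mesh suffices.

\paragraph{Fixed $e,u,r$.} Condition on values $\inner{e,z_i^p}$ that satisfy the $W_2$ bound. The $\xi_{ip}$ remain independent standard Gaussian vectors. Clipping $u$ at a large constant level $L$ splits $\gamma=\gamma'+\gamma''$ with $\norm{\gamma'}_\infty\le L/\sqrt P$. If $L$ is large and $\eta'$ is small, then $\norm{\gamma''}$ and $|\norm{\gamma'}-1|$ are as small as we wish.

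The part of $S$ coming from $\gamma''$ has expected nuclear norm at most $2n\norm{\gamma''}$, by its second moment. It is negligible because $|\tr f(S)-\tr f(S')|\le\operatorname{Lip}(f)\norm{S-S'}_*$.

For the part coming from $\gamma'$ we use Lindeberg's method \citep{Chatterjee}. The matrix $\xi\xi^T-I$ has the same mean and covariance as a GOE matrix with off-diagonal variance one. Both satisfy $\EE\tr|\cdot|^3\le Cn^3$. Replace the terms by independent GOE matrices one at a time, and expand the resolvent to third order. For $\zeta\notin\RR$, the expected normalized trace of the resolvent at $\zeta$ changes in total by at most
\[
C|\operatorname{Im}\zeta|^{-4}\sqrt n\sum_{i,p}|\gamma'_{ip}|^3\le C|\operatorname{Im}\zeta|^{-4}L\sqrt{n/P}.
\]
By Wigner's theorem and the continuity theorem for Stieltjes transforms, $\EE\tr f(S)\ge(\frac12-2\eta)n$ once $l$ and $P/l$ are large. Also $\EE\norm S_*\le2n$.

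The set where all $\norm{\xi_{ip}}\le2\sqrt n$ has probability close to one. On this set, the map $\xi\mapsto S$ is $4\norm\gamma$-Lipschitz into the nuclear norm. Apply Gaussian concentration to Lipschitz extensions of $\tr f(S)$ and $\norm S_*$. On this set, outside an event of probability $e^{-cl^2}$,
\begin{equation}\label{eq:count}
\tr f(S)\ge(\tfrac12-3\eta)n,\qquad\norm S_*\le10n .
\end{equation}

\paragraph{Nets.} Take a net of constant mesh $\delta\le1/2$ for $r$, and a net of mesh $P^{-C_1}$ for $(e,\alpha,\beta,s,b)$. Together they have at most $(3/\delta)^Ne^{C_2l\log P}$ points. So for large $C$, \eqref{eq:count} holds at all of them with the required probability.

As $S$ is linear in $r$, we get $\norm S_*\le20n$ for all unit $r$. For small $\delta$ this gives $\tr f(S)\ge(\frac12-4\eta)n$ for all unit $r$. For an arbitrary filter, compress its matrix to the hyperplane $e^\perp$ of the nearest net point. After normalization it is within $\eta/\operatorname{Lip}(f)$ of the matrix $S$ of that point in nuclear norm, if $C_1$ is large. So it has at least $(\frac12-5\eta)n$ negative eigenvalues. This exceeds $l/(2+\epsilon)$ for small $\eta$. \qed

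\section{Proof of Lemma \ref{lem:degenerate}}
A point that is close enough to a local minimum and has the same outputs is again a local minimum, with the same residual. Write $\psi_t=\sigma''(g_t)$.

\paragraph{Part 1.} If $\psi_t\equiv0$, then $w_t=0$. We move $b_t$ slightly so that $\sigma''(b_t)\ne0$, and compensate with $a_0$. So we may assume $\psi_t\not\equiv0$ for all $t$.

Call filter $t$ \emph{free} if $w_t$ can be moved to any nearby value, with $b_t$ and the outputs unchanged, by a small change of the other parameters. For a free filter, Lemma \ref{lem:opt} gives $[\sigma(\inner{w,z}+b_t)]_r=0$ for all $w$ near $w_t$. Hence $[\psi_tzz^T]_r=0$, and $[\psi_tY]_r$ is a multiple of $I$, contrary to the hypothesis. So no filter is free. In particular all $a_t\neq0$.

\paragraph{Part 2.} Suppose that $\sum_t\beta_t\sigma'(g_t)\equiv0$, where $\beta\ne0$ has minimal support. From now on $t$ ranges over this support. For every $v$, the direction $v_t=(\beta_t/a_t)v$ makes the vector on the left of \eqref{eq:second} zero. So $[\chi Y]_r\succeq0$ for $\chi=\sum_t\beta_t^2\psi_t/a_t$, and the hypothesis gives
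\begin{equation}\label{eq:chi}
\sum_t\beta_t^2\psi_t/a_t\equiv0 .
\end{equation}
This identity persists under small changes of $a$ that preserve the outputs. If some $w_t=0$, we could change $a_t$ alone and compensate with $a_0$, which would violate \eqref{eq:chi}. So all $w_t\ne0$.

Group the filters into classes of parallel vectors $w_t=s_te$. Put $\alpha_t=\beta_t/s_t$ and $\kappa_t=a_t/\alpha_t$. We claim that the support splits into sets $I$, each inside one class, such that $\kappa_t$ has a constant value $\kappa_I$ on $I$ and
\begin{equation}\label{eq:group}
\sum_{t\in I}\beta_t\sigma'(s_t\tau+b_t)\equiv m_I,\qquad\sum_Im_I=0 .
\end{equation}

\emph{One class.} Then $\sum_t\alpha_t\sigma(g_t)$ is constant. So we may replace $a$ by $a+\lambda\alpha$ for small $\lambda$, adjusting $a_0$. Now \eqref{eq:chi} reads $\sum_t\beta_ts_t\psi_t/(\kappa_t+\lambda)\equiv0$. By uniqueness of partial fractions, $\sum_{t\in I}\beta_ts_t\psi_t\equiv0$ on each level set $I$ of $\kappa$. Integration gives \eqref{eq:group}.

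\emph{Several classes.} If a sum of smooth ridge functions with pairwise non-parallel directions vanishes, then each is a polynomial. To see this, differentiate along vectors orthogonal to the other directions but not to the given one. Since $\sigma'$ is bounded, \eqref{eq:group} holds with the classes as the sets $I$. By minimality, all $m_I\ne0$.

The same fact applied to \eqref{eq:chi} shows that $\sum_{t\in I}\beta_t^2\psi_t/a_t$ is a polynomial in $\tau$. Its antiderivative $\sum_{t\in I}(\beta_t/\kappa_t)\sigma'(s_t\tau+b_t)$ is bounded, and so equals a constant $m_I'$. Thus the coefficients $m_I'\beta_t-m_I\beta_t/\kappa_t$, $t\in I$, define a relation with smaller support. They must vanish, so $\kappa$ is constant on $I$. This proves the claim.

By \eqref{eq:group}, $\sum_{t\in I}a_t\sigma(s_t\tau+b_t)$ is an affine function of $\tau$ with slope $\kappa_Im_I$. Move each $w_t$ to $w_t+(\beta_t/a_t)v=s_t(e+v/\kappa_I)$. The contribution of $I$ changes by $m_I\inner{v,z}$, and these changes sum to zero. So the filters in the support are free, a contradiction. \qed

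\section{Proof of Corollary \ref{cor:fit}}
Fix $\theta$. The proofs of Theorems \ref{thm:main} and \ref{thm:linear} exclude bad local minima with respect to $(a,w,b)$ alone. Take a point in the interior of the $R$-bounded region where the Jacobian of $F$ has maximal rank.

If this rank were below $N$, the nearby outputs would form a submanifold of positive codimension. Labels at a small distance along a normal vector would then give a local minimum with positive loss. So the rank is $N$, and the outputs contain a ball. Differences of two networks cover a ball around zero, and scaling $a$ gives all of $\RR^N$. This doubling step is as in \citet{Madden}.

Now let $\sigma$ be odd. Set $a_0=0$, $b_t=0$ and $a_t=2^t$. Since $Tl\ge N$, we can restrict $w=(w_t)$ to the ball of radius $R$ in an $N$-dimensional subspace of $\RR^{Tl}$. For $w\neq0$, choose $e$ with some $\inner{w_t,e}\ne0$. Signed sums of distinct powers of two are nonzero, so $\sum_t2^t\inner{w_t,e}^j\ne0$ for all large odd $j$. As $\sigma$ is not a polynomial, the output is a nonzero analytic function of the patches.

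So for each $w$ on the boundary sphere, the training sets with $F(w)=0$ form an analytic set of codimension at least $N$. The sphere has dimension $N-1$. By the dimension count for analytic sets, as in \citet{Sontag}, almost surely $F$ has no zero on the sphere. The map $F$ is odd, so by Borsuk's theorem it has odd degree, and its image contains a neighborhood of zero. Scaling $a$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}
\paragraph{The examples.} For the logistic sigmoid and tanh, the functions $1,\sigma,\sigma',\sigma''$ are polynomials in $\sigma$ of degrees $0,1,2,3$, and $\sigma$ is transcendental over $\RR(\tau)$.

For softplus, analytic continuation around $i\pi$ adds a constant to $\sigma$ and fixes its derivatives. So $\sigma$ cannot occur in a relation. The functions $1,\sigma',\sigma''$ are polynomials of degrees $0,1,2$ in the logistic sigmoid.

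For GELU, take a relation $\mu_0+\mu_1\sigma+(\mu_2+\mu_3\tau)\sigma'+\omega(\tau)\sigma''=0$ with a polynomial $\omega$. Comparing the coefficients of $1$, the Gaussian distribution function and its density gives $\mu_0=\mu_2=0$, $\mu_1=-\mu_3$ and $\mu_3\tau^2=\omega(\tau)(\tau^2-2)$. So the relation is trivial.

\paragraph{Reduction.} Let $g^*(z)=z_1$. It suffices to find $r\perp\ones$ such that $g\mapsto[\sigma(g)]_r$ has value zero, gradient zero and positive definite Hessian at $g^*$. Set all filters equal to $g^*$, all $a_t=1$ and $y=F-r$. For nearby parameters, with outputs $F'$ and loss $\Phi'$,
\[
\Phi'-\Phi\ge\inner{r,F'-F}=\sum_ta_t'[\sigma(g_t')]_r\ge0 .
\]
So this is a local minimum. The same outputs are obtained with $a_T=0$ and any last filter. If we choose this filter with $[\sigma(g_T)]_r>0$, the derivative in $a_T$ is nonzero. So the minimum is not global.

\paragraph{The residual.} Let $\tau=z_1$ and $\tilde z=(1,z)$, and put
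\[
\zeta=(\sigma(\tau),\sigma'(\tau)\tilde z),\qquad A=\sigma''(\tau)\tilde z\tilde z^T .
\]
We need $r\perp\ones$ with $[\zeta]_r=0$ and $[A]_r\succ0$.

The seven functions in the theorem are linearly independent on the support of $\tau$. So their span contains a function $\rho$ whose $L^2$ inner products with them are $0,0,0,0,1,0,1$. The coordinates of $z$ are independent, hence
\[
\EE\rho=0,\qquad\EE\rho\zeta=0,\qquad\EE\rho A=I .
\]
Moreover, $\zeta$ has covariance at least $cI$, and $\Var(v^TAv)\le C$ for unit $v$.

Let $(\rho_i,\zeta_i,A_i)$ be the centered sums over the patches of $x_i$, divided by $\sqrt P$. Let $Z$ be the matrix with rows $(1,\zeta_i)$. Define $r$ as the projection of $(\rho_i)_i$ onto the orthogonal complement of the columns of $Z$. Then $r\perp\ones$ and $[\zeta]_r=0$.

Suppose first that $(\rho_i,\zeta_i,A_i)$ is Gaussian. By linear regression,
\[
A_i=\rho_iI/\EE\rho^2+L(\zeta_i)+A_i',
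\]
where $L$ is linear, $A_i'$ is independent of $(\rho_i,\zeta_i)$, and $\Var(v^TA_i'v)\le C$. Hence
\[
\sum_ir_iA_i=\norm r^2I/\EE\rho^2+\sum_ir_iA_i' .
\]
The variable $\norm r^2/\EE\rho^2$ is chi-squared with $N-l-3$ degrees of freedom. With probability at least $1-e^{-cl}$ it lies in $[N/2,2N]$, the last sum has norm at most $C\sqrt{Nl}$, the singular values of $Z$ are at least $1$, and all $|\rho_i|$ and $\norm{A_i}$ are at most $l$. For $N\ge Cl$ we get $\sum_ir_iA_i\succeq(N/4)I$.

By Theorem \ref{thm:zaitsev}, the true variables are within $l^{-10}$ of Gaussian ones outside an event of probability $e^{-l^2}$. Under the bounds just listed and $N\le l^2$, this changes $r$ and $\sum_ir_iA_i$ by $o(1)$. So $[A]_r\succ0$. \qed

\end{document}
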